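# Rank-One Collapse and Flat Spectra of LoRA in Reinforcement Learning and Supervised Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2026) observed that reinforcement learning (RL) concentrates the spectrum of a LoRA adapter at every learning rate, whereas supervised fine-tuning (SFT) spreads it at moderate rates. They traced the switch to the subtraction of a group-mean baseline. Their theorem concerns a regression surrogate, and the change in effective rank that it gives may vanish relative to the adapter rank $r$.

We prove the contrast for SGD on the actual SFT, rejection-sampling and GRPO gradients of smooth autoregressive networks with any number of adapters, and we show that it is essentially as large as possible. We work in a limit of small LoRA gain, with either long completions or a noisy verifier. With a baseline, the effective rank falls to $1$ exponentially fast in a natural time scale, uniformly over learning rates. Without one, offline training at the same moderate learning rate, from the same initialization and for the same number of steps, has effective rank nearly $r$. The two behaviors are separated by a single restoring term in the mean gradient. On-policy sampling removes this term even without a baseline, and a small KL penalty reinstates it. For log-linear policies, the collapse holds almost surely on finite datasets, with no scaling limit.

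## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) trains an increment $\Delta W_t=\gamma B_tA_t$ of rank at most $r$ on top of a frozen weight, where $\gamma=\alpha/r$ is the gain. It is used for SFT and for RL methods such as GRPO (Shao et al., 2024), but the two stages use the available rank differently. RL updates are often dominated by one singular direction (Cai et al., 2025), and rank-one adapters can match full fine-tuning in RL (Schulman et al., 2025).

Liu et al. (2026) located the difference by a controlled experiment. Rejection-sampling fine-tuning (RFT) trains on the correct completions of the base model and behaves like SFT. Its variant RFT-B uses the same completions, subtracts the group-mean reward, and behaves like GRPO. To explain this, they analyzed centered squared residuals in a quadratic model, to first order in the size of the task. That analysis leaves open whether policy gradients themselves produce the effect, and how large it can be. We therefore ask:

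> *For the gradients actually used in post-training, what happens to the spectrum of $\Delta W_t$, and which property of the training rule decides it?*

### 1.1 Our Contributions

**With a baseline, LoRA collapses to rank one at every learning rate (Theorems 3 and 6).** The factors converge to a linear stochastic differential equation. We prove that its effective rank tends to one exponentially, with constants that do not depend on the learning rate. The estimate covers the whole range from pure signal to pure noise. For log-linear policies, we also prove that a rank-$r$ adapter ends up in the same direction as a rank-one adapter trained on the same batches.

**Without a baseline, moderate learning rates flatten the spectrum (Theorem 4).** We determine the limit of SFT and RFT on the same time scale. At moderate rates, $B_t$ becomes a matrix of independent Gaussians with equal variance, however anisotropic the network is. Smaller and larger rates give two other explicit limits. The same analysis yields the contrasts in subspace rotation and in useful learning rates (Theorem 5).

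**The deciding property is a restoring force (Section 3).** Training on positively weighted offline samples pulls the weights back toward the sampling model. We call this pull the *anchor*. A baseline cancels it, and so does on-policy sampling without any baseline. We find the scale of anchor strength at which one behavior gives way to the other.

### 1.2 Related Work

**Baselines and the geometry of RL updates.** The closest result is that of Liu et al. (2026), from whom we take the question, the diagnostics and the training rules. Le Roux et al. (2025) and Arnal et al. (2025) showed that a baseline changes the mean dynamics off-policy. The latter proved a transition in the support of a tabular policy. Cao et al. (2026) identified a lowered baseline with an SFT regularizer toward the sampling policy, which is our anchor. These three papers do not study adapter spectra. Decugis et al. (2026) observed rank-one updates under failure-biased advantages and attributed them to the action of Adam on unsampled tokens, which is a different mechanism.

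**Spectral dynamics of factorized models.** Gradient descent from a small initialization is known to begin as a power iteration (Li et al., 2021; Stöger and Soltanolkotabi, 2021; Zhang et al., 2025). This is the noiseless endpoint of Theorem 3. We show why RL stays in this phase while RFT, from the same initialization, does not.

The Ornstein–Uhlenbeck description of SGD appears in Mandt et al. (2017), and its isotropy when noise and curvature agree appears in Jastrzębski et al. (2017). The slow drift in Theorem 4 is of the type found by Blanc et al. (2020) and Li et al. (2022). Varre et al. (2024) showed that label noise lowers the rank of two-layer linear networks.

**Products of random matrices.** We rely on the theorems of Guivarc'h and Raugi (1985) and adapt the contraction argument of Le Page (1982). Our noise-dependent change of coordinates follows an idea of Pinsky and Wihstutz (1988). The uniform gaps of Atnip et al. (2023) require noise in every matrix entry, whereas LoRA has noise only in two off-diagonal blocks.

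## 2 Training Rules and Diagnostics

**Training rules.** Let $\pi_W(y\mid x)$ be the probability of a completion $y$ of length $T$ after an increment $W$ is added to the pretrained weights. Each step draws a prompt $x$ and $K\ge2$ independent completions, with rewards $R_i\in\{0,1\}$ and mean reward $\bar R$. Starting from $B_0=0$, it computes

$$
G_t=\frac1{KT}\sum_{i=1}^K a_i\nabla_W\log\pi_W(y_i\mid x)\Big|_{W=\Delta W_t}
$$

and updates

$$
B_{t+1}=B_t+\eta\gamma\,G_tA_t^\top,\qquad A_{t+1}=A_t+\eta\gamma\,B_t^\top G_t. \tag{1}
$$

The rules differ in their sampling law and weights. The last column below gives the anchor coefficient $\kappa$, which is derived in Proposition 2.

| Rule | Completions drawn from | Weight $a_i$ | $\kappa$ |
|---|---|---|---|
| SFT | a nearby teacher $\pi_{\varepsilon W_*}$ | $1$ | $1$ |
| RFT | $\pi_0$ | $R_i$ | $1$ |
| RFT-B | $\pi_0$ | $R_i-\bar R$ | $0$ |
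| Online RFT | $\pi_{\Delta W_t}$ | $R_i$ | $0$ |
| GRPO | $\pi_{\Delta W_t}$ | $R_i-\bar R$ | $0$ |

GRPO uses the normalization of Dr. GRPO (Z. Liu et al., 2025) and one update per batch, so clipping is inactive.

We also allow two interpolations. A partial baseline $a_i=R_i-\beta\bar R$ with $\beta\in[0,1]$ has $\kappa=1-\beta$ offline and $\kappa=0$ online. An online rule may subtract $\lambda\nabla_W\mathrm{KL}(\pi_W\|\pi_0)$ from $G_t$, where $\lambda\in[0,1]$ and the next-token divergence is averaged over the visited contexts. It then has $\kappa=\lambda$.

**Diagnostics.** The effective rank is $\operatorname{erank}(X)=\exp(-\sum_i q_i\log q_i)$, where $q_i=\sigma_i(X)^2/\sum_j\sigma_j(X)^2$. We set $\operatorname{erank}(0)=1$. The overlap of left singular subspaces with orthonormal bases $U_t,U_{t'}$ is $\operatorname{ovlp}_L(t,t')=\|U_t^\top U_{t'}\|_F^2/r$. The accuracy $J(W)$ is the expected reward under $\pi_W$.

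## 3 Theoretical Analysis of LoRA Dynamics

**Post-training regime.** A likelihood receives a contribution from every token, but a verifier returns one bit per completion. The reward signal per token, denoted $\varepsilon$, is therefore small when completions are long. Our basic case is a network with a bounded context window and a verifier that reads the final answer, for which $\varepsilon=1/T$. Appendix A also treats unrestricted networks with a noisy verifier, and offline training with a verifier that reads the whole completion.

**Theorem 1 (Informal main theorem).** *In the basic case, under generic nondegeneracy conditions, let $\gamma\to0$ with $T\gamma^2\to\infty$. Put $\rho=(\eta\gamma+\eta^2\gamma^2)/T$ and consider the checkpoints $t=\lfloor\tau/\rho\rfloor$.*

1. ***Effective rank.** For RFT-B, online RFT and GRPO, at every learning rate $\eta\ll\sqrt T/\gamma$,*
$$\operatorname{erank}(\Delta W_t)\le1+Ce^{-c\tau}$$
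*with probability at least $1-Ce^{-c\tau}-o(1)$, where $c,C$ do not depend on $\eta$. For SFT and RFT with $1/(T\gamma^2)\ll\eta\ll1/\gamma$, which includes every fixed $\eta$, and with the standard random $A_0$,*
$$\operatorname{erank}(\Delta W_t)\ge r\Big(1-O_{\mathbb P}\big(\sqrt{r/\min\{d_o,d_i\}}\big)\Big).$$
2. ***Left singular-subspace rotation.** For $\eta\ll1/(T\gamma^2)$, the overlap of two checkpoints tends to one under SFT and RFT. Under the other three rules it stays below one when the checkpoints are far enough apart.*
3. ***Accuracy.** For $\eta\ll1/\gamma$, the three rules without an anchor gain accuracy of order $\gamma$, while RFT gains $o(\gamma)$. For $\eta\gg1/\gamma$, their change in accuracy is symmetric about zero to leading order.*

Here $d_o\times d_i$ is the shape of the adapted weight. The formal statements are in Appendix A and the proofs are in Appendix B.

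**Mechanisms.** Every rule has a gradient of the form

$$
G\approx\varepsilon g-\kappa F(\Delta W)+T^{-1/2}\xi,
$$

where $g$ is the signal, $F$ is a Fisher information and $\xi$ is noise. The middle term is the anchor. It is nearly the same for all completions of a prompt, so weights that sum to zero cancel it. It also vanishes on-policy, because the score then has mean zero. Neither change removes the noise.

Without the anchor, the gradient barely depends on the adapter. Each step multiplies all $r$ rank-one components by the same fresh random matrix, and long products of such matrices make different vectors parallel. The signal causes this at small learning rates and the noise causes it at large ones.

With the anchor, $B_t$ equilibrates before $A_t$ can move. A direction with more Fisher information receives more noise and is pulled back proportionally harder. The two effects cancel, so every direction has the same variance.

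**Explaining the empirical observations.** Liu et al. (2026) found concentration at all learning rates for RFT-B and GRPO, and expansion only at intermediate rates for SFT and RFT. Our limits group the rules in the same way and give three ranges for SFT and RFT:

- At small rates, the spectrum is that of a fixed fitted update.
- At moderate rates, the spectrum is nearly flat.
- For $1/\gamma\lesssim\eta\ll1/\gamma^2$, noise shrinks $A_t$ unevenly and the spectrum concentrates.

Their experiment introduces the baseline before online sampling. Our result predicts that in the opposite order the switch would appear at the sampling step.

**Implications for optimizer design.** The boundary between the two behaviors is $\kappa\asymp\varepsilon/\gamma+\eta/T$. A slightly incomplete offline baseline or a small KL penalty is thus enough to cross it. RL follows the reward only for $\eta\lesssim T\varepsilon/\gamma$, and it collapses on both sides of this limit. Concentration alone is therefore no evidence of learning. The same holds for flatness, since the flat spectrum of RFT is made of noise.

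## 4 Conclusion

For the gradients used in post-training, one restoring term decides whether a LoRA adapter has effective rank near $1$ or near $r$. The results for general networks are asymptotic. They assume a small gain, a small signal per token and fresh samples, and their constants depend on the network. The log-linear theorem needs none of the three assumptions. Like the theory of Liu et al. (2026), all our results concern SGD. Their experiments use Adam, for which the question remains open.

## A Complete Theoretical Results

### A.1 Setting

The prompt set and the vocabulary are finite. Next-token probabilities are positive and $C^3$ in $W$. With several adapters, the matrices $W,B,A,G$ are block diagonal, with one block per adapted weight, and gradients are taken within this space. Statements about singular values and subspaces refer to any one adapter, with $2\le r\le\min\{d_o,d_i\}$.

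We write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. Covariances of random matrices are operators on matrix space. Put

$$
h=\eta\gamma,\qquad Z=\begin{pmatrix}B\\A^\top\end{pmatrix},\qquad \widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
$$

Then (1) becomes

$$
Z_{t+1}=(I+h\widehat G_t)Z_t. \tag{2}
$$

Let $s_W=\nabla_W\log\pi_W(y\mid x)$ be the score.

### A.2 Assumptions

All limits are taken along a sequence of training problems.

**Assumption 1 (Post-training regime).** The network, $A_0$, $W_*$ and $K$ are fixed, $\beta$ converges, $\gamma\to0$, and one of the following holds.

- **(I) Long completions.** The next-token law is a fixed function of the prompt and the last $w$ tokens. The reward is a fixed function of the prompt and the final $w$ tokens. Here $T\to\infty$ and $\varepsilon=1/T$.
- **(II) Noisy verifier.** The network is unrestricted and $T$ is fixed. Given the completions, the rewards are independent with $\mathbb P(R=1\mid x,y)=p_x+\varepsilon f(x,y)$, where $f$ is fixed and $\varepsilon\to0$.
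- **(III) Arbitrary verifier, offline.** The network is as in (I), completions are drawn from $\pi_0$, and the reward is any function of $(x,y)$. Here $T\to\infty$ and $\varepsilon=T^{-1/2}$. We pass to a subsequence on which the bounded quantities $\mathbb E[R\mid x]$, $\mathbb E[Rs_0\mid x]/\sqrt T$ and $\mathbb E[R\,s_0\otimes s_0\mid x]/T$ converge.

Under $\pi_0$, define $p_x=\lim\mathbb E[R\mid x]$ and the Fisher information per token $F_x=\lim\mathbb E[s_0\otimes s_0\mid x]/T$. These limits exist by Lemma 7.

**Assumption 2 (Nondegeneracy).** We have $0<p_x<1$ for all $x$, the operator $\mathbb E_xF_x$ is positive definite, and $A_0$ has full row rank.

Positive definiteness can be weakened for networks with weight symmetries. Theorem 3 uses it only on the block of the adapter under study. Theorem 4 uses it only on increments $BA$ with $A$ on the limiting path.

### A.3 Parameter choices

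For the rules that use rewards, set $g=(1-\beta/K)\lim\nabla J(0)/(T\varepsilon)$. Set $F=\mathbb E_x[p_xF_x]$ for those among them that are offline, and $F=\mathbb E_xF_x$ for all other rules. For SFT, set $g=F(W_*)$.

**Proposition 2 (Gradient expansion).** *Under Assumptions 1–2, there is a positive definite operator $N$ such that, uniformly for $\|W\|=O(\gamma)$, the stochastic gradient at $W$ satisfies*

$$
G=\varepsilon g-\kappa F(W)+e+T^{-1/2}\xi+\zeta. \tag{3}
$$

*Here $e$ is deterministic, $\xi$ and $\zeta$ are centered, and*

$$
\|e\|=o(\varepsilon+\kappa\|W\|),\quad \|\zeta\|\le C(\varepsilon+\kappa\|W\|),\quad \operatorname{Cov}\xi=N+o(1),\quad \mathbb E\|\xi\|^4\le C.
$$

*In (I) and (II), SFT and RFT have $N=F/K$. In these two regimes, $N$ is a multiple of $F$ for every rule if $p_x$ does not depend on $x$.*

The time scale and the share of it due to noise are

$$
\rho=h\varepsilon+h^2/T,\qquad \nu=\frac{h^2/T}{\rho}\in[0,1].
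$$

The anchor relaxes $B$ at rate $\mu=\kappa\eta\gamma^2$. When $\kappa>0$, we also put

$$
\delta=\frac{\varepsilon}{\kappa\gamma},\qquad \vartheta=\frac{\eta}{\kappa T},\qquad\text{so that}\qquad \rho=\mu(\delta+\vartheta),\quad \nu\rho=\mu\vartheta.
$$

When $\nu$ converges, we use the same letter for its limit. Let $\Xi$ be a matrix Brownian motion with covariance $N$ per unit time. Write $\sum_i\sigma_iu_iv_i^\top$ for the singular value decomposition of the chosen block of $g$.

### A.4 Main theorems

Theorems 3–5 are stated under Assumptions 1–2. The first two cover the opposite cases $\mu\ll\rho$ and $\mu\gg\rho$.

**Theorem 3 (Collapse at every learning rate).** *Suppose $\sigma_1>\sigma_2$ and $A_0v_1\ne0$. There are $c,C>0$, depending only on $g,N,A_0$, such that for every sequence of learning rates with $\rho\to0$ and $\mu/\rho\to0$, and every $\tau>0$,*

$$
\limsup\ \mathbb P\big\{\operatorname{erank}(\Delta W_{\lfloor\tau/\rho\rfloor})>1+Ce^{-c\tau}\big\}\le Ce^{-c\tau}.
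$$

*If $\nu$ converges, then $Z_{\lfloor\tau/\rho\rfloor}$ converges in law, as a process in $\tau$, to the solution of the Itô equation*

$$
dZ=\big((1-\nu)\widehat g\,d\tau+\sqrt\nu\,d\widehat\Xi\big)Z,\qquad Z(0)=Z_0. \tag{4}
$$

RFT-B, online RFT and GRPO have $\mu=0$. For them the only restriction is $\rho\to0$, which says that a single step changes the factors by a vanishing fraction. The condition $A_0v_1\neq0$ holds almost surely under the standard initialization.

**Theorem 4 (Anchored training).** *Suppose $\mu\to0$, $\mu/\rho\to\infty$, and $\nu$ converges. Suppose also that either $N=\chi F$ for a scalar $\chi$, or $\vartheta=o(\delta^2)$. Define*

$$
Q=\mathbb E[\Xi(1)^\top\Xi(1)],\qquad A(\tau)=A_0e^{-\nu\tau Q/2},
$$

$$
B_*(A)=\arg\max_B\big\{\langle g,BA\rangle-\tfrac12\langle BA,F(BA)\rangle\big\}.
$$

*For $0<\tau_1<\dots<\tau_k$ and $t_i=\lfloor\tau_i/\rho\rfloor$,*

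$$
A_{t_i}=A(\tau_i)+o_{\mathbb P}(1),\qquad B_{t_i}=\delta B_*(A(\tau_i))+\sqrt\vartheta\,Y_{t_i}+o_{\mathbb P}(\delta+\sqrt\vartheta),
$$

*where the $Y_{t_i}$ are tight. If $N=\chi F$, they converge jointly in law to independent copies of $\sqrt{\chi/2}\,\Gamma$, where the blocks of $\Gamma$ have independent standard Gaussian entries. Consequently $\operatorname{erank}(\Delta W_{\lfloor\tau/\rho\rfloor})$ converges in law to:*

- *(a) $\operatorname{erank}(B_*(A_0)A_0)$, if $\vartheta\ll\delta^2$ and $B_*(A_0)\ne0$;*
- *(b) $\operatorname{erank}(\Gamma A_0)$, if $\delta^2\ll\vartheta\ll\delta$;*
- *(c) $\operatorname{erank}(\Gamma A_0e^{-\nu\tau Q/2})$, if $\nu>0$.*

*If $\omega=(\sqrt r+s)/\sqrt{d_o}<1$ with $s>0$, then with probability at least $1-2e^{-s^2/2}$,*

$$
\operatorname{erank}(\Gamma A_0)\ge r\Big(\frac{1-\omega}{1+\omega}\Big)^2\frac{\sigma_r(A_0)^2}{\sigma_1(A_0)^2}. \tag{5}
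$$

The last ratio is $1-O_{\mathbb P}(\sqrt{r/d_i})$ for Gaussian or Kaiming initialization. The limit in (c) tends to one as $\tau\to\infty$ if the smallest eigenvalue of $Q$ is simple and its eigenvector is not in $\ker A_0$. In regime (III) we have $\vartheta/\delta^2=\mu\to0$, so the theorem applies and gives case (a).

The next theorem draws the consequences for rotation and accuracy.

**Theorem 5 (Rotation and accuracy).** *Let $0<\tau_1<\tau_2$ and $t_i=\lfloor\tau_i/\rho\rfloor$.*

1. *In Theorem 3, suppose $\nu\to0$, $\sigma_r>\sigma_{r+1}>0$, the matrix $A_0(v_1,\dots,v_r)$ is invertible, and $A_0v_{r+1}\neq0$. Then $\operatorname{ovlp}_L(t_1,t_2)$ converges in probability to a constant, which stays bounded away from one as $\tau_2\to\infty$. In Theorem 4(a) it converges to one, provided $B_*(A_0)$ has rank $r$. In Theorem 4(b) its expectation tends to $r/d_o$.*
2. *In regime (I) or (II), for a rule that uses rewards, consider the accuracy gain $(J(\Delta W_{t_1})-J(0))/(T\varepsilon\gamma)$. In Theorem 3 it converges to a positive constant if $\nu\to0$, and to a law symmetric about zero if $\nu\to1$. In Theorem 4 it converges to zero.*

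The last theorem does not use Assumptions 1–2. Consider one adapter in a log-linear policy $\pi_W(y\mid x)\propto\pi_0(y\mid x)e^{\langle W,\Phi(x,y)\rangle}$. Run RFT-B by sampling uniformly with replacement from finitely many stored groups. For group $j$, put

$$
G^{(j)}=\frac1{KT}\sum_i(R_i-\bar R)\Phi(x,y_i).
$$

**Theorem 6 (Exact collapse for log-linear policies).** *Suppose the matrices $\widehat G^{(j)}$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^{d_o+d_i}$, and some $G^{(j)}$ has a simple largest singular value. Fix any $\gamma>0$ and any $A_0$ with nonzero first row. For all but finitely many $\eta>0$, there is $c>0$ such that almost surely:*

1. *$\operatorname{erank}(\Delta W_t)\le1+e^{-ct}$ for all large $t$.*
2. *$\Delta W_t/\|\Delta W_t\|-\Delta W_t'/\|\Delta W_t'\|\to0$, where $\Delta W'_t$ is the rank-one adapter started from the first row of $A_0$ and trained on the same groups.*
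3. *The leading left singular direction of $\Delta W_t$ does not converge.*

## B Complete Proofs

### B.1 Proof architecture

Section B.2 proves Proposition 2, which contains what we need about the network. Section B.3 bounds the effective rank in terms of a matrix product. Section B.4 proves uniform collapse for (4) and deduces Theorem 3. Section B.5 proves Theorem 4 by averaging over the fast factor $B$. Section B.6 proves Theorems 5 and 6. Cited results are stated in Section B.7. The positive constants $c,C$ may change between occurrences.

### B.2 From the training rules to the gradient expansion

**Lemma 7 (Score moments).** *Fix a prompt $x$, draw $y$ from $\pi_V$, and put $\tilde s=(s_W-\mathbb Es_W)/\sqrt T$. In regimes (I) and (II), along the sequence and as $V,W\to0$:*

- *(a) $\mathbb Es_W/T=F_x(V-W)+o(\|V\|+\|W\|)$, and $\mathbb Es_W=0$ if $V=W$;*
- *(b) $\mathbb E[\tilde s\otimes\tilde s]\to F_x$ and $\mathbb E\|\tilde s\|^4\le C$;*
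- *(c) $\mathbb ER\to p_x$, and $\operatorname{Cov}(R,s_W)/(T\varepsilon)$ converges;*
- *(d) $\mathbb E[R\tilde s]\to0$ and $\mathbb E[R\,\tilde s\otimes\tilde s]\to p_xF_x$.*

*In regime (III) with $V=0$, statements (a)–(c) hold and the two moments in (d) converge.*

*Proof.* Write $s_W=\sum_{k\le T}\psi_k$, where $\psi_k$ is the score of token $k$. By Taylor expansion, the conditional mean of $\psi_k$ given its context is the Fisher information of that context applied to $V-W$, up to $O(\|V\|^2+\|W\|^2)$. It is exactly zero if $V=W$.

In (II), every expectation is a finite sum that is continuous in $(V,W,\varepsilon)$, and $\operatorname{Cov}(R,s_W)=\varepsilon\operatorname{Cov}(f,s_W)$. All claims follow.

In (I), token probabilities are bounded below near $V=0$. Any two contexts can therefore be coupled within $w$ steps with probability bounded below. Hence there is $q<1$ such that, for every function $\varphi_l$ of token $l$ and its context, and every $k\le l$,

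$$
\big\|\mathbb E[\varphi_l\mid y_{\le k}]-\mathbb E\varphi_l\big\|\le Cq^{l-k}\sup\|\varphi_l\|. \tag{6}
$$

By the same coupling and continuity in $V$, the law of a block of fixed length tends to its stationary law under $\pi_0$ as its position grows and $V\to0$. This proves (a) and the convergence of $\mathbb ER$.

By (6), $\|\operatorname{Cov}(\psi_k,\psi_l)\|\le Cq^{|k-l|}$ and $\|\operatorname{Cov}(R,\psi_k)\|\le Cq^{T-k}$. Dominated convergence over the lag gives (c) and the limit in (b). Only lag zero survives in (b), because token scores are martingale differences at $V=W=0$. Also by (6), the Doob martingale of $s_W$ has bounded increments, so Burkholder's inequality gives the fourth moment.

For (d), delete the last $j=\lfloor T^{1/4}\rfloor$ terms from $\tilde s$. This changes it by $O(T^{-1/4})$. What remains is determined by $y_{\le T-j}$, and $|\mathbb E[R\mid y_{\le T-j}]-\mathbb ER|\le Cq^j$.

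In (III), the proofs of (a) and (b) are unchanged. The terms of $s_W-s_0$ are $O(\|W\|)$, so by (6), $\tilde s$ is within $O(\|W\|)$ of $s_0/\sqrt T$ in $L^2$. The other claims follow from the choice of subsequence. ∎

*Proof of Proposition 2.* Apart from a possible KL term,

$$
G=T^{-1/2}\xi'+\Big(\frac1K\sum_ia_i\Big)\frac{\mathbb E[s_W\mid x]}T,\qquad \xi'=\frac1K\sum_ia_i\tilde s_i.
$$

Put $\xi=\xi'-\mathbb E\xi'$, which has bounded fourth moment.

*Means.* Since the completions are independent given $x$, a rule that uses rewards has

$$
T^{-1/2}\mathbb E\xi'=\frac{1-\beta/K}{T}\,\mathbb E_x\operatorname{Cov}(R,s_W\mid x)=\varepsilon(g+o(1)).
$$

For SFT, $\mathbb E\xi'=0$. By Lemma 7(a), the second term of $G$ equals:

- zero, for online rules;
- $-(1-\beta)\bar R\,(F_x(W)+o(\|W\|))$, for offline rules that use rewards;
- $F_x(\varepsilon W_*-W)+o(\varepsilon+\|W\|)$, for SFT.

The gradient of the KL divergence at a context is its Fisher information applied to $W$, up to $O(\|W\|^2)$. The KL term is thus $O(\lambda\|W\|)$, with mean $-\lambda(F(W)+o(\|W\|))$. Let $\zeta$ be the centered sum of the second term and the KL term. This gives (3).

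*Covariance.* Given the prompt and all rewards, the $\tilde s_i$ are independent. In (I) and (II), Lemma 7 shows that each has conditional mean $o(1)$ and conditional second moment $F_x+o(1)$. Therefore

$$
N=\mathbb E_x[w_xF_x],\qquad w_x=K^{-2}\,\mathbb E\sum_ia_i^2>0,
$$

where $w_x$ is computed with independent Bernoulli$(p_x)$ rewards. It equals $1/K$ for SFT and $p_x/K$ for RFT. This proves the claims about proportionality.

In (III), the conditional moments converge, so $\operatorname{Cov}\xi$ has a limit $N$. The event $R_1=1,R_2=0$ has probability bounded below, and on it $a_1\ge1/K$. Hence

$$
\operatorname{Cov}\xi\succeq c\,\mathbb E_x\operatorname{Cov}(\tilde s\mid x,R=1).
$$

Given $X\neq0$, choose $x$ with $\langle X,F_x(X)\rangle>0$. By the central limit theorem for finite Markov chains, $\langle X,\tilde s\rangle$ has a nondegenerate Gaussian limit. It cannot concentrate near one point on an event of probability bounded below. Its variance given $R=1$ is therefore bounded below, so $N\succ0$. ∎

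### B.3 From matrix products to the effective rank

For a square matrix $S$, write $\Lambda(S)=\sigma_1(S)\sigma_2(S)$. This is the operator norm of its second exterior power, so it is submultiplicative.

**Lemma 8 (Distance to rank one).**

1. *If $X$ has rank at most $r$, $X_1$ has rank one, and $\|X-X_1\|\le\omega\|X_1\|$ with $\omega\le1/2$, then $X\neq0$ and $\operatorname{erank}(X)\le1+C_r\omega$.*
2. *Let $Z=SZ_0$ have blocks $B,A^\top$ and first column $z=(b,a)$, with $a,b\ne0$. If*
$$\omega:=\frac{\Lambda(S)\|Z_0\|^2}{|a||b|}\le1,$$
*then $\|BA-X_1\|\le3\omega\|X_1\|$ for a positive multiple $X_1$ of $ba^\top$.*

*Proof.* In (1), the energy fraction outside the top singular direction is $q\le\omega^2/(1-\omega)^2\le4\omega^2$. Since $-p\log p\le\sqrt p$, the entropy is at most $q+\sqrt{rq}$.

In (2), write $Z=zv^\top+E$, where the columns of $E$ are orthogonal to $z$. The first entry of $v$ is one, so $|v|\ge1$. Column $j$ of $E$ has norm $|z\wedge z_j|/|z|$, where $z_j$ is column $j$ of $Z$. Therefore

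$$
|z|\,\|E\|\le\Lambda(S)\|Z_0\|^2=\omega|a||b|,
$$

and in particular $\|E\|\le|z|$. With $X_1=|v|^2ba^\top$, expanding the product gives

$$
\|BA-X_1\|\le2|v||z|\|E\|+\|E\|^2\le3|v|^2\omega|a||b|.\qquad\blacksquare
$$

### B.4 Uniform collapse and the proof of Theorem 3

In Lemma 9 and Proposition 10, all matrices belong to the chosen adapter. Let $S_\tau$ solve (4) with $S_0=I$. We use two standard properties of linear Itô equations. On bounded time intervals, the solution and its inverse have bounded moments of all orders. Both are also continuous in every $L^p$ as functions of the coefficients.

For fixed $\nu>0$, the classical theory gives a gap between the top two Lyapunov exponents. The next lemma gives a contraction rate that remains positive as $\nu\to0$.

**Lemma 9 (Uniform contraction).** *There are $c_1,C>0$ such that, for all $\nu\in(0,1]$, $\tau\ge0$ and unit vectors $z$,*

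$$
\mathbb P\big\{\Lambda(S_\tau)/|S_\tau z|^2>\nu^{-2}e^{-c_1\tau}\big\}\le Ce^{-c_1\tau}.
$$

*Proof. A gap for fixed $\nu>0$.* Let $\mathcal S$ be the support of $S_1$ among invertible matrices. Fix a matrix $X$ and add the drift $X/(\ell\sqrt\nu)$ to $\Xi$ on $[1-\ell,1]$. Since $N\succ0$, the Cameron–Martin theorem shows that the shifted solution lies in $\mathcal S$ almost surely. As $\ell\to0$, it converges in probability to $e^{\widehat X}S_1$, by Gronwall's inequality. Hence $e^{\widehat X}\mathcal S\subset\mathcal S$ for every $X$.

Taking $X$ of rank one and large norm shows that $\mathcal S$ is contracting in the sense of Fact 11. Now suppose $\mathcal S$ preserves a finite union of nonzero subspaces. Then so does every $e^{t\widehat X}$. By continuity in $t$, each maximal member $E$ of the union is invariant under all $\widehat X$.

If $(b,a)\in E$ with $a\ne0$, choose $X=fa^\top$ with $0\neq f\perp b$. Then $\widehat X(b,a)=(|a|^2f,0)$ lies in $E$. Applying all $\widehat X$ to this vector gives $\{0\}\times\mathbb R^{d_i}$, and applying them again gives $\mathbb R^{d_o}\times\{0\}$. The case $b\ne0$ is symmetric. Thus $E$ is the whole space, and $\mathcal S$ is strongly irreducible. Fact 11 gives

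$$
\sup_{|z|=1}\mathbb E\log\frac{\Lambda(S_n)}{|S_nz|^2}\longrightarrow-\infty\qquad(n\to\infty). \tag{7}
$$

*Rescaling near $\nu=0$.* At $\nu=0$, (7) fails on vectors orthogonal to the top eigenvector of $\widehat g$. We change coordinates so that the noise which removes these vectors survives in the limit.

Let $e_\pm=(u_1,\pm v_1)/\sqrt2$, the eigenvectors of $\widehat g$ with eigenvalues $\pm\sigma_1$. Let $P_\pm$ project onto them, and put

$$
P_\circ=I-P_+-P_-,\qquad D=P_++\sqrt\nu\,P_\circ+\nu P_-,\qquad \widetilde S_\tau=DS_\tau D^{-1}.
$$

The matrix $D$ commutes with $\widehat g$. Moreover $e_+^\top\widehat Xe_-=0$ for every $X$. This removes the only block of $\sqrt\nu\,D\widehat XD^{-1}$ that would carry a negative power of $\nu$, and leaves

$$
\sqrt\nu\,D\widehat XD^{-1}=P_+\widehat XP_\circ+P_\circ\widehat XP_-+O(\sqrt\nu\,\|X\|).
$$

The equation for $\widetilde S$ therefore extends continuously to $\nu\in[0,1]$. For unit $z$, define $q_\tau(z)=\Lambda(S_\tau)/|\widetilde S_\tau z|^2$. We claim that, for each $\nu\in[0,1]$,

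$$
\sup_{|z|=1}\mathbb E\log q_n(z)<0\quad\text{for some integer } n\ge1. \tag{8}
$$

For $\nu>0$ this follows from (7), since $D$ is a fixed invertible matrix.

For $\nu=0$, write $\widetilde S_\tau z=z^+e_++z^\circ+z^-e_-$. The equation is triangular:

$$
dz^-=-\sigma_1z^-d\tau,\qquad dz^\circ=\widehat gz^\circ d\tau+z^-P_\circ\,d\widehat\Xi\,e_-,\qquad dz^+=\sigma_1z^+d\tau+e_+^\top d\widehat\Xi\,z^\circ.
$$

Thus $M_\tau=e^{-\sigma_1\tau}z^+(\tau)$ is a sum of Wiener integrals of order at most two. For $z^\circ=(b,a)$ we have $b\perp u_1$ and $a\perp v_1$, and

$$
e_+^\top\widehat Xz^\circ=\langle X,u_1a^\top+bv_1^\top\rangle/\sqrt2,\qquad \|u_1a^\top+bv_1^\top\|=|z^\circ|.
$$

The Itô isometry then gives, for $\tau\ge1$,

$$
\mathbb EM_\tau^2\ge z^+(0)^2+c\int_0^1\mathbb E|z^\circ(s)|^2ds.
$$

The right side is a quadratic form in $z$. If it vanishes, then $z^+(0)=0$ and $z^\circ\equiv0$. This forces $z^-(0)=0$, because $P_\circ\widehat Xe_-\neq0$ for some $X$. The form is therefore positive definite, and $\mathbb EM_\tau^2\ge c$ for unit $z$.

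Fact 12 now gives $\mathbb E\log|M_\tau|\ge-C$. Since $\Lambda(S_\tau)=e^{(\sigma_1+\sigma_2)\tau}$ at $\nu=0$, we obtain $\mathbb E\log q_\tau(z)\le C-(\sigma_1-\sigma_2)\tau$. This proves (8).

*Compactness.* Put $\phi_\nu(\tau,s)=\sup_{|z|=1}\mathbb Eq_\tau(z)^s$. By independence of increments and submultiplicativity of $\Lambda$, this is submultiplicative in $\tau$. Moment bounds give $\mathbb Eq_n^s\le1+s\,\mathbb E\log q_n+C_ns^2$ for $0<s\le1$.

By (8), each $\nu\in[0,1]$ thus has a pair $(n,s)$ with $\phi_\nu(n,s)<1$. By continuity, this holds with a uniform margin in a neighborhood of $\nu$. A finite cover and Jensen's inequality give one $s\in(0,1]$ and one $c_1>0$ with

$$
\phi_\nu(\tau,s)\le Ce^{-2c_1\tau}\qquad\text{for all }\nu,\tau.
$$

Finally, $|S_\tau z|\ge|\widetilde S_\tau Dz|$ and $|Dz|\ge\nu$. Hence $\Lambda(S_\tau)/|S_\tau z|^2\le\nu^{-2}q_\tau(Dz/|Dz|)$, and Markov's inequality completes the proof. ∎

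**Proposition 10 (Uniform collapse of the limit).** *There are $c,C>0$ such that, for all $\nu\in[0,1]$ and $\tau>0$, the solution of (4) satisfies $B(\tau)A(\tau)\neq0$ and $\operatorname{erank}(B(\tau)A(\tau))<1+Ce^{-c\tau}$ with probability at least $1-Ce^{-c\tau}$.*

*Proof.* By enlarging $C$, we may assume that $\tau$ is large.

*Weak noise: $\nu\le e^{-c_1\tau/12}$.* The process $U(s)=e^{-(1-\nu)\sigma_1s}Z(s)$ has drift matrix $(1-\nu)(\widehat g-\sigma_1I)\preceq0$. Hence $\mathbb E\|U(s)\|^2\le Ce^{C\nu s}\le C$ for $s\le\tau$. Variation of constants and $\nu\le1/2$ give

$$
\mathbb E\|U(\tau)-P_+Z_0\|^2\le C\big(\nu\tau+e^{-(\sigma_1-\sigma_2)\tau}\big).
$$

The two factors stacked in $P_+Z_0$ have product $\frac14|A_0v_1|^2u_1v_1^\top$, which has rank one. Chebyshev's inequality and Lemma 8(1) give the claim.

*Stronger noise: $\nu>e^{-c_1\tau/12}$.* Let $z=(b,a)$ be the first column of $Z(\tau)$. We first show that neither block is very small. Condition on the first column $z'=(b',a')$ at time $\tau-\ell$, where $\ell$ is small, and scale so that $|z'|=1$. Then

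$$
z=z'+\sqrt\nu\,\widehat Xz'+e,\qquad X\sim\mathcal N(0,\ell N),\qquad \mathbb E|e|^2\le C\ell^2.
$$

In particular $\mathbb P\{|e|>\ell^{3/4}\}\le C\ell^{1/2}$. If $|a'|\ge1/2$, each coordinate of $b'+\sqrt\nu Xa'$ is Gaussian with variance at least $c\nu\ell$. Therefore

$$
\mathbb P\{|b|\le\ell^{3/4}\}\le C\ell^{1/4}\nu^{-1/2}.
$$

If $|a'|<1/2$, then $|b'|>1/2$, and the same bound follows from $\mathbb E|z-z'|^2\le C\ell$. The argument for $a$ is symmetric, and $\mathbb P\{|z|>2\}\le C\ell$. Thus $|a||b|\ge\ell^{3/2}|z|^2/4$ outside probability $C\ell^{1/4}\nu^{-1/2}$.

Take $\ell=e^{-c_1\tau/3}$ and apply Lemma 9. Outside probability $Ce^{-c_1\tau/24}$, the quantity in Lemma 8(2) satisfies

$$
\omega\le C\nu^{-2}e^{-c_1\tau}\ell^{-3/2}\le Ce^{-c_1\tau/3}.
$$

The two parts of Lemma 8 give the claim. ∎

*Proof of Theorem 3.* Suppose first that $\nu$ converges. On bounded sets of $Z$ we have $\|\Delta W\|=O(\gamma)$, so Proposition 2 applies. Using $h\varepsilon=(1-\nu)\rho$, $h^2/T=\nu\rho$ and $h\kappa\gamma=\mu=o(\rho)$, it gives

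$$
\mathbb E[hG]=\rho\big((1-\nu)g+o(1)\big),\qquad \operatorname{Cov}(hG)=\rho\big(\nu N+o(1)\big),\qquad \mathbb E\|hG\|^4=O(\rho^2).
$$

By (2) and Fact 13, the rescaled chain converges to (4). The event in Proposition 10 is an open set of values of $Z$, so the portmanteau theorem gives the probability bound. For a general sequence, pass to a subsequence that attains the limit superior and on which $\nu$ converges. The constants in Proposition 10 do not depend on its limit. ∎

### B.5 Proof of Theorem 4

Put $H_A(B)=F(BA)A^\top$. This operator is positive definite when $A$ has full row rank, and $B_*(A)=H_A^{-1}(gA^\top)$. Choose a compact neighborhood $\mathcal K$ of $\{A(\tau):0\le\tau\le\tau_k\}$ on which $H_A\succeq cI$. Let $\varsigma$ be the first step at which $\|B_t\|>1$ or $A_t\notin\mathcal K$. Write $\mathcal F_t$ for the history before update $t$, and set

$$
n=t_k,\qquad m=\delta+\sqrt\vartheta,\qquad L=\big\lceil\mu^{-1}(\delta+\vartheta)^{-1/2}\big\rceil.
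$$

Since $\delta+\vartheta=\rho/\mu\to0$, we eventually have $\mu m^2\le2\rho$. Moreover,

$$
m\to0,\qquad \mu L\to\infty,\qquad \rho L\to0.
$$

For $t<\varsigma$, Proposition 2 reads

$$
hG_t=\mu\big(\delta g-F(B_tA_t)+e_t+\zeta_t\big)+\sqrt{\mu\vartheta}\,\xi_t, \tag{9}
$$

after rescaling $e$ and $\zeta$. Here $e_t$ is $\mathcal F_t$-measurable with $\|e_t\|=o(\delta+\|B_t\|)$, and $\zeta_t$ is conditionally centered with $\|\zeta_t\|\le C(\delta+\|B_t\|)$.

*Moment bounds.* On $\{t<\varsigma\}$, write $B_{t+1}=\bar B+X$, where $\bar B$ is the conditional mean. By (9),

$$
\|\bar B\|\le(1-c\mu)\|B_t\|+C\mu m,\qquad \mathbb E[\|X\|^4\mid\mathcal F_t]^{1/2}\le C(\mu m^2+\mu^2\|B_t\|^2).
$$

For centered $X$, we have $\mathbb E\|\bar B+X\|^4\le\|\bar B\|^4+8\|\bar B\|^2\mathbb E\|X\|^2+3\mathbb E\|X\|^4$. Convexity and Young's inequality then give

$$
\mathbb E[\|B_{t+1}\|^4\mid\mathcal F_t]\le(1-c\mu)\|B_t\|^4+C\mu m^4.
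$$

Iterating from $B_0=0$ yields

$$
\mathbb E[\|B_t\|^4;\,t\le\varsigma]\le Cm^4,\qquad \mathbb P\{\|B_{n\wedge\varsigma}\|>1\}\le C\mu m^4n\le Cm^2\to0. \tag{10}
$$

By (9) and (10), each increment of $A$ before $\varsigma$ has a conditional mean of $L^2$ norm $O(\mu m^2)$ and a centered part of $L^2$ norm $O(\sqrt\mu\,m^2)$. Over at most $L$ steps, the stopped process $A$ therefore moves by

$$
O\big((\mu L+\sqrt{\mu L})m^2\big)=o(1)\quad\text{in }L^2. \tag{11}
$$

*The fast factor.* For $t\ge L$, let $\bar A=A_{t-L}$ if $t-L<\varsigma$, and $\bar A=A_0$ otherwise. Put $H=H_{\bar A}$. For $j\ge\varsigma$, let $\xi_j$ be fresh $\mathcal N(0,N)$ variables, included in the filtration. Define

$$
Y_t=\sqrt\mu\sum_{j=t-L}^{t-1}(I-\mu H)^{t-1-j}(\xi_j\bar A^\top).
$$

For $t-L\le j<t\wedge\varsigma$, equation (9) gives

$$
B_{j+1}=(I-\mu H)B_j+\mu\delta\,g\bar A^\top+\sqrt{\mu\vartheta}\,\xi_j\bar A^\top+\mu E_j+E_j',
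$$

where

$$
E_j=\delta g(A_j-\bar A)^\top-(H_{A_j}-H)B_j+e_jA_j^\top,\qquad E_j'=\sqrt{\mu\vartheta}\,\xi_j(A_j-\bar A)^\top+\mu\zeta_jA_j^\top.
$$

Set both errors to zero for $j\ge\varsigma$. Before $\varsigma$, the difference $A_j-\bar A$ is bounded, so by (11) it is $o(1)$ in $L^4$. Hence $E_j=o(m)$ in $L^2$, and the $E_j'$ are martingale differences of $L^2$ norm $o(\sqrt\mu\,m)$.

The operator $I-\mu H$ has norm at most $1-c\mu$, and $\mu L\to\infty$. Summing the recursion gives, uniformly in $t\ge L$,

$$
B_t=\delta B_*(\bar A)+\sqrt\vartheta\,Y_t+o_{L^2}(m)\qquad\text{on }\{t\le\varsigma\}. \tag{12}
$$

Burkholder's inequality bounds $Y_t$ in $L^4$. If $N=\chi F$, the conditional covariance of $\xi_j\bar A^\top$ is $\chi H+o(1)$. The conditional covariances of the terms of $Y_t$ then sum to

$$
\mu\sum_{i<L}(I-\mu H)^{2i}\chi H+o(1)=\frac\chi2I+o(1), \tag{13}
$$

with a deterministic error bound. This is where the anisotropy of the network cancels.

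*The slow factor.* On $\{L\le t<\varsigma\}$, equations (9)–(12) give

$$
\mathbb E[A_{t+1}-A_t\mid\mathcal F_t]=-\mu\vartheta\,Y_t^\top F(Y_t\bar A)+o_{L^1}(\rho).
$$

Indeed, the omitted terms have $L^1$ norm $O(\mu\delta m)+o(\mu m^2)=o(\rho)$. If $\vartheta=o(\delta^2)$, then $\nu\to0$ and the whole expression is $o(\rho)$. If $N=\chi F$, then (13) gives

$$
\mathbb E[Y_t^\top F(Y_t\bar A)\mid\mathcal F_{t-L}]=\tfrac12\mathbb E_\Gamma[\Gamma^\top N(\Gamma\bar A)]+o(1)=\tfrac12\bar AQ+o(1).
$$

The last equality uses $N(X)=\mathbb E[\Xi(1)\langle\Xi(1),X\rangle]$ and $\mathbb E_\Gamma[\Gamma\langle M,\Gamma\rangle]=M$.

Let $D_t$ be $Y_t^\top F(Y_t\bar A)$ minus this conditional mean. These variables are bounded in $L^2$, and they are orthogonal at lags of at least $L$. Each partial sum $\rho\sum_{L\le t<l}D_t$ with $l\le n$ thus has second moment $O(\rho^2nL)=o(1)$.

The convergence is uniform in $l$. To see this, divide $[0,n]$ into a fixed number $p$ of equal cells. The sums at their endpoints tend to zero. By Cauchy–Schwarz, the largest change within a cell is $O_{\mathbb P}(p^{-1/2})$, and $p$ is arbitrary.

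The martingale part of the stopped process $A$ has total variance $O(n\mu m^4)=O(m^2)$, so Doob's inequality controls it. The first $L$ conditional means contribute $O(\mu Lm^2)=o(1)$. Replacing $\bar A$ by $A_t$ using (11), we obtain in both cases

$$
\max_{l\le n\wedge\varsigma}\Big\|A_l-A_0+\frac{\nu\rho}2\sum_{t<l}A_tQ\Big\|\to0\quad\text{in probability}.
$$

Gronwall's inequality gives $\max_{l\le n\wedge\varsigma}\|A_l-A(l\rho)\|\to0$ in probability. Together with (10), this shows that $\mathbb P\{\varsigma\le n\}\to0$. Equation (12) is then the claimed expansion.

*The limit law.* The windows defining $Y_{t_1},\dots,Y_{t_k}$ are eventually disjoint, because $\rho L\to0$. The fourth moments of their terms sum to $O(\mu)$. Equation (13) and Fact 14 give the joint Gaussian limit.

In cases (a) and (b), $\nu=\vartheta/(\delta+\vartheta)\to0$. The term $\delta B_*$ dominates in (a), and the Gaussian term dominates in (b) and (c). The three conclusions follow because the effective rank is scale invariant and continuous at nonzero matrices.

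Finally, any $X$ of rank $r$ satisfies

$$
\operatorname{erank}(X)\ge\frac{\|X\|^2}{\sigma_1(X)^2}\ge r\,\frac{\sigma_r(X)^2}{\sigma_1(X)^2}.
$$

Applying this to $\Gamma A_0$ and using Fact 15 proves (5). ∎

### B.6 Proofs of Theorems 5 and 6

*Proof of Theorem 5. Rotation.* At $\nu=0$, equation (4) has the solution

$$
B(\tau)=\sum_i\sinh(\tau\sigma_i)\,u_i(A_0v_i)^\top,\qquad A(\tau)=A_0\cosh\big(\tau(g^\top g)^{1/2}\big). \tag{14}
$$

Put $U=(u_1,\dots,u_r)$. The matrix $U^\top B(\tau)$ is invertible and $A(\tau)$ has full row rank. The left singular subspace of $B(\tau)A(\tau)$ is therefore the column space of

$$
B(\tau)\big(U^\top B(\tau)\big)^{-1}=U+E(\tau),\qquad U^\top E(\tau)=0.
$$

We have $E(\tau)\ne0$ for all $\tau>0$, because $\sigma_{r+1}>0$ and $A_0v_{r+1}\ne0$. Also $\|E(\tau)\|\le C\sinh(\tau\sigma_{r+1})/\sinh(\tau\sigma_r)\to0$. The subspace thus converges to the span of $U$ and never equals it. Continuity of the overlap at matrices of rank $r$ proves the first claim.

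In Theorem 4(a), both subspaces converge to the column space of $B_*(A_0)$. In Theorem 4(b), they converge to independent uniform subspaces, whose expected overlap is $r/d_o$.

*Accuracy.* Lemma 7(c) with $V=W$ gives $\nabla J(W)=T\varepsilon(g+o(1))/(1-\beta/K)$, uniformly for $\|W\|=O(\gamma)$. Integrating along a segment, the normalized gain equals

$$
(1-\beta/K)^{-1}\langle g,B_{t_1}A_{t_1}\rangle+o_{\mathbb P}(1).
$$

At $\nu=0$, by (14), each adapter contributes $\frac12\sum_i\sigma_i\sinh(2\tau_1\sigma_i)|A_0v_i|^2\ge0$ to the limiting inner product. The chosen adapter contributes a positive amount. At $\nu=1$, equation (4) and its initial condition are invariant under $(B,A,\Xi)\mapsto(-B,A,-\Xi)$, which gives the symmetry. In Theorem 4, $B_{t_1}\to0$ in probability. ∎

*Proof of Theorem 6.* The score is $\Phi(x,y)$ minus a term that does not depend on $y$. The weights sum to zero, so the gradient of group $j$ is exactly $G^{(j)}$ at every $W$. By (2), $Z_t=S_tZ_0$, where $S_t$ is a product of independent uniform draws from the matrices $M_j=I+h\widehat G^{(j)}$.

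Exclude the finitely many $h$ for which $2+h(\theta+\theta')=0$ for two eigenvalues $\theta,\theta'$, possibly equal, of some $\widehat G^{(j)}$. Then each $M_j$ is invertible, and its positive powers have the same eigenspaces as $\widehat G^{(j)}$.

Suppose all $M_j$ preserve a finite union of proper nonzero subspaces. They permute its maximal members, so suitable powers fix each member. Each $\widehat G^{(j)}$ is a polynomial in such a power, so it preserves each member too. This contradicts the hypothesis, and the family is strongly irreducible. It is also contracting, because one $M_j$ has a simple eigenvalue $1+h\sigma_1(G^{(j)})$ of strictly largest modulus.

Let $z_t=(b_t,a_t)$ be the first column of $Z_t$. Applying Fact 11 to each coordinate, almost surely

$$
|a_t|=e^{(\lambda_1+o(1))t},\qquad |b_t|=e^{(\lambda_1+o(1))t},\qquad \Lambda(S_t)=e^{(\lambda_1+\lambda_2+o(1))t},
$$

with $\lambda_1>\lambda_2$. Lemma 8 therefore applies with $\omega=e^{-(\lambda_1-\lambda_2+o(1))t}$. This proves the first claim. It also proves the second, because $\Delta W_t'=\gamma b_ta_t^\top$.

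For the third, apply the conditional Borel–Cantelli lemma to a countable base of projective space. Almost surely, each base set that is visited infinitely often by $\mathbb Rz_t$ is followed infinitely often by each index $j$. The set of limit points of $\mathbb Rz_t$ is thus invariant under every $M_j$, so it spans $\mathbb R^{d_o+d_i}$.

If $\mathbb Rb_t$ converged to a line $\mathcal L$, all these limit points would lie in the proper subspace $\mathcal L\times\mathbb R^{d_i}$. Hence $\mathbb Rb_t$ does not converge. By the second claim, neither does the leading left singular direction of $\Delta W_t$. ∎

### B.7 Standard tools

**Fact 11 (Random matrix products; Guivarc'h and Raugi, 1985; Bougerol and Lacroix, 1985, Part A, Chapters III and VI).** Let $S_n=M_n\cdots M_1$, where the $M_i$ are i.i.d. invertible real matrices and $\mathbb E\max\{\|M_1\|,\|M_1^{-1}\|\}^s<\infty$ for some $s>0$. Suppose the semigroup generated by their support has two properties:

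- It is *strongly irreducible*: it preserves no finite union of proper nonzero subspaces.
- It is *contracting*: some sequence in it converges, after normalization, to a matrix of rank one.

Then there are $\lambda_1>\lambda_2$ such that:

1. $n^{-1}\log\Lambda(S_n)\to\lambda_1+\lambda_2$ almost surely and in mean;
2. $n^{-1}\mathbb E\log|S_nz|\to\lambda_1$ uniformly over unit $z$;
3. $n^{-1}\log|f^\top S_nz|\to\lambda_1$ almost surely, for all fixed nonzero $f,z$.

**Fact 12 (Anticoncentration; Carbery and Wright, 2001, Theorem 8).** A nonzero polynomial $P$ of degree at most two in independent Gaussian variables satisfies $\mathbb P\{|P|\le x\|P\|_{L^2}\}\le C\sqrt x$, with an absolute constant $C$. The bound passes to $L^2$ limits, and hence to sums of Wiener integrals of order at most two.

**Fact 13 (Diffusion approximation; Stroock and Varadhan, 1979, Theorem 11.2.3).** Consider Markov chains in a Euclidean space with a common initial state, and let $\rho\to0$. Suppose the increment $X$ from state $z$ satisfies, locally uniformly in $z$,

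$$
\mathbb EX/\rho\to b(z),\qquad \mathbb E[X\otimes X]/\rho\to\sigma(z)\sigma(z)^\top,\qquad \mathbb E|X|^4/\rho\to0,
$$

with $b,\sigma$ Lipschitz. Then the chains at times $\lfloor\tau/\rho\rfloor$ converge in law, as processes, to the solution of $dz=b(z)\,d\tau+\sigma(z)\,dw$, where $w$ is a standard Brownian motion.

**Fact 14 (Martingale central limit theorem; Hall and Heyde, 1980, Chapter 3).** Suppose the conditional covariances in each row of a vector martingale difference array sum to $\Sigma+o_{\mathbb P}(1)$, with $\Sigma$ deterministic, and the fourth moments sum to $o(1)$. Then the row sums converge in law to $\mathcal N(0,\Sigma)$.

**Fact 15 (Extreme singular values; Vershynin, 2012, Corollary 5.35 and Theorem 5.39).** For $d\ge r$, the singular values of a $d\times r$ standard Gaussian matrix lie within $\sqrt r+s$ of $\sqrt d$, with probability at least $1-2e^{-s^2/2}$. For i.i.d. centered sub-Gaussian entries of unit variance, they lie within $C\sqrt r+s$ of $\sqrt d$, with probability at least $1-2e^{-cs^2}$.
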